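# Chroma subsampling in TGV-based image decompression: optimal error bounds and a sharp threshold for color bleeding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variational decoder of Bredies and Holler minimizes the channel-coupled total generalized variation (TGV) under interval constraints on block cosine coefficients. We determine its accuracy when luminance is stored on blocks of size $h$ and chroma on blocks of size $H\ge h$. The images are piecewise smooth, with Lipschitz edges across which the luminance jumps and which satisfy a contrast condition. For graph edges, the condition is that slope times chroma jump stays uniformly below the luminance jump. For $C^1$ edges it is automatic. For TGV of order at least two, with weights scaled to a sufficiently large multiple of $H$, every minimizer has $L^1$ error $O(h+H^2+q)$, where $q$ is the uncertainty of the block means. No decoder has a better worst-case order, and linear or channelwise decoders have worst-case error at least of order $H$. If the contrast inequality is strictly reversed, so does the TGV decoder, even with exactly known luminance.

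**Mathematical subject classification:** 94A08, 49Q20, 41A25, 65J22

**Keywords:** Total generalized variation, JPEG decompression, chroma subsampling, variational zooming, optimal recovery, capillarity.

## 1 Introduction

This work studies how much color resolution a variational decoder can restore. Bredies and Holler [7] decompress and zoom images by solving

$$\min_u\ \mathrm{TGV}^k_\alpha(u)+\mathcal I_{U_D}(u),\tag{1}$$

where $U_D$ is the set of images consistent with a given file and $\mathcal I_{U_D}$ is its convex indicator function. In their color model, the chroma channels $u_C$ are stored on coarser blocks than the luminance $u_Y$, while the regularizer couples all channels through a Frobenius norm. We ask whether the coupling undoes the subsampling.

Let $h$ and $H$ be the two block sizes, and let the block means be known up to $q$. The chroma data alone locate a Lipschitz edge only up to order $H$. We show that, nevertheless, every solution of (1) satisfies

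$$\|u-u^\dagger\|_{L^1}\le C\,(h+H^2+q).\tag{2}$$

Here $k\ge2$, and the ratio of consecutive TGV weights is a large fixed multiple of $H$. The source image $u^\dagger$ is piecewise smooth, its edges meet without cusps, and its jump $a=(a_Y,a_C)$ has $|a_Y|$ bounded below. On an edge that is the graph of a Lipschitz function $\varphi$ we also need, with a uniform margin,

$$|\varphi'|\,|a_C|<|a_Y|.\tag{3}$$

No such condition is needed on $C^1$ edges. Taking $h=H^2$ shows that the number of chroma blocks can be reduced to the square root of the number of luminance blocks without changing the order of the error. The order in (2) is optimal among all decoders. When (3) is strictly reversed, color bleeds across the edge and the worst-case error is at least of order $H$.

Using a finely resolved channel to guide coarse ones is common practice, for instance in pansharpening [4], color recovery by joint sparsity [17] and depth upsampling [14]. Vectorial TGV goes back to [5, 8], and different channel couplings are compared in [12]. To our knowledge, no error bound in terms of the two resolutions was available for such a model.

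The closest analytical work is that of Fonseca, Leoni, Maggi and Morini [15] on a total variation colorization model related to [16]. They prove exact reconstruction of piecewise constant images when the gray level is known everywhere and the color is known on a well-distributed subset. Their calibrations rest on the observation, also basic here, that a jump of the gray level lowers the marginal cost of a color jump. Our result covers piecewise smooth images, higher-order regularization and finitely many quantized measurements in all channels. It contains an exact recovery statement as a special case. Exact recovery for scalar total variation is studied in [10, 18]. The nonlinear methods of [9] reach high order from the cell averages of a single channel, but they rely on smooth interfaces.

Condition (3) is equivalent to $\sqrt{1+\varphi'^2}\,|a_C|/|a|<1$. This is Emmer's condition from capillarity [13], with $|a_C|/|a|$ as the cosine of the contact angle; see also [1] on rough surfaces. The analogy explains the threshold when the luminance is known exactly. The main difficulty is that for $h>0$ the reconstructed luminance edge is itself unknown and may be blurred or shortened. We handle this by deforming color space along vector fields that do not increase the total variation to first order.

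Section 2 collects background. The main part is Section 3, which states the model and proves (2) as Theorem 3.1. Section 4 contains the lower bounds.

## 2 Functional-analytic background

Throughout, $\Omega=(0,1)^2$ and $u=(u_Y,u_C)$ takes values in $\mathbb R\times\mathbb R^{m-1}$, $m\ge2$. Pointwise norms are Euclidean or Frobenius norms, and $\|\mu\|$ is the total mass of a measure $\mu$. Standard facts on BV functions can be found in [3].

### 2.1 The TGV functional

For $k\ge2$ and $\beta>0$ we use the weights $\alpha_l=\beta^{k-1-l}$, so that

$$\mathrm{TGV}^k_\alpha(u)=\sup\Big\{\int_\Omega u\cdot\operatorname{div}^k\xi\ \Big|\ \xi\in C_c^k(\Omega,\mathrm{Sym}^k(\mathbb R^2)^m),\ \|\operatorname{div}^l\xi\|_\infty\le\beta^{k-1-l},\ 0\le l<k\Big\}.$$

By [7, Proposition 2.8], with $\mathcal E$ the symmetrized derivative,

$$\mathrm{TGV}^k_\alpha(u)=\min_w\ \|Du-w\|+\Psi(w),\qquad \Psi(w)=\min_{v_1=w,\ v_k=0}\ \sum_{i=2}^k\beta^{i-1}\|\mathcal Ev_{i-1}-v_i\|,\tag{4}$$

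where all fields have bounded deformation. The functional $\Psi$ is a seminorm with $\Psi(w)\le\beta\|Dw\|$.

**Proposition 2.1.** *If $\omega$ has bounded deformation, there is a measure $\psi\ge0$ of mass $\Psi(\omega)$ with the following property. For each open square $S\subset\Omega$ of side at most $\beta$, some polynomial field $\pi$ of degree less than $k$ satisfies $\|\omega-\pi\|_{L^2(S)}\le C(k,m)\,\psi(S)/\beta$.*

*Proof.* The Poincaré inequality for TGV of vector fields [6] states that, on the unit square, the $L^2$ distance of $v_1$ from these polynomials is at most $C\sum_{i=2}^k\|\mathcal Ev_{i-1}-v_i\|$ whenever $v_k=0$. On a square of side $\ell\le\beta$, the $i$th term acquires the factor $\ell^{i-2}\le\beta^{i-2}$. Take $\psi=\sum_i\beta^{i-1}|\mathcal Ev_{i-1}-v_i|$ with optimal $v_i$. □

### 2.2 Collars and level lines

**Definition 2.1.** Let $I$ be a compact interval or a circle. A *$\Lambda$-collar of width $r_0$* is a $\Lambda$-bi-Lipschitz map $\Phi:I\times[-r_0,r_0]\to\mathbb R^2$ whose inverse $(x,y)$ satisfies $|\nabla x|\le1$ almost everywhere. Its *curve* is $\{y=0\}$, with unit normal $\nu$ pointing into $\{y>0\}$. Its *stretch* is $s(x)=|\partial_x\Phi(x,0)|$, so that $d\mathcal H^1=s\,dx$ on the curve.

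We write $f(x,y)$ for $f(\Phi(x,y))$. Since $|\partial_y\Phi|=|\nabla x|\,|\det D\Phi|$, a change of variables and smooth approximation give

$$\int_J|f(x,y_1)-f(x,y_2)|\,dx\le|Df|\big(\Phi(J\times(y_1,y_2))\big)\tag{5}$$

for BV functions $f$ and open $J\subset I$, with traces taken from inside.

**Remark 2.1.** A Lipschitz graph has the collar $\Phi(x,y)=(x,\varphi(x)+y)$, with $s=\sqrt{1+\varphi'^2}$. An embedded $C^1$ arc or closed curve $\gamma$, parametrized by arc length, has collars with $s=1+\varepsilon$ for every $\varepsilon>0$. Take $\Phi(x,y)=\gamma((1+\varepsilon)x)+y\tilde\nu(x)$, with a smooth unit field $\tilde\nu$ close to the normal and small $r_0$.

The next statement separates the level lines that stay low from the others, in the spirit of [2]. It is proved in the Appendix.

**Proposition 2.2.** *Let $O=\Phi(J\times(r,r'))$ with an open interval $J$. Let $J_0\subset J$ be a compact interval and $r_1,r_2\in(r,r')$. Suppose that the scalar function $f\in\mathrm{BV}(O)$ vanishes outside $\Phi(J_0\times(r,r_1])$. Then $f=f_1+f_2$, where both parts vanish outside this set,*

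$$|Df|=|Df_1|+|Df_2|\ \text{ on }O,\qquad f_1=0\ \text{ on }\{y>r_2\},$$

*and the trace $F=f_2(\cdot,r)$ satisfies*

$$\|F\|_{L^1}\le|Df_2|(O),\qquad \mathrm{TV}(F)\le\frac{\Lambda}{r_2-r}\,|Df_2|(O).\tag{6}$$

## 3 The subsampled reconstruction model

### 3.1 Problem statement

Fix $n\in\mathbb N$, and let $1/H$ and $H/h$ be integers. Divide $\Omega$ into *luminance blocks* of side $h$ and into *chroma blocks* of side $H$. On a block $Q$ of side $\ell$, let $P_Q$ be the orthogonal projection onto the first $n\times n$ cosines, applied to each channel. The case $n=8$ corresponds to JPEG, and $n=1$ to zooming from pixel averages. By scaling,

$$\|D(1_QP_Qf)\|\le\frac{C_0}{\ell}\|f\|_{L^1(Q)},\qquad \|f\|_{L^1(Q)}\le C\ell\,|Df|(Q)+\Big|\int_Qf\Big|,\tag{7}$$

with $C_0=C_0(n)\ge1$.

A *file* prescribes a nonempty closed interval for each of these coefficients, of $u_Y$ on the luminance blocks and of $u_C$ on the chroma blocks. The set of all $u\in L^2(\Omega,\mathbb R^m)$ obeying these constraints is $U_D$. Up to scaling, this is the setting of [7, Section 4.2 and Remark 4.3].

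The file has *accuracy* $q\ge0$ if the corresponding block means of any two members of $U_D$ differ by at most $q$. Nothing is required of the other intervals. We also allow $h=0$, meaning that $u_Y$ is prescribed exactly. In all cases, (1) has a solution if $U_D$ contains a BV function [7, Proposition 3.1 and Remark 3.2].

For given $\Lambda\ge1$ and $r_0>0$, the source image $u^\dagger\in\mathrm{BV}(\Omega,\mathbb R^m)$ is assumed to satisfy

$$(\mathrm I)\ \begin{cases}
Du^\dagger=w^\dagger+a\otimes\nu\,\mathcal H^1|_\Gamma,\text{ where }\Gamma\text{ is a union of at most }\Lambda\text{ curves }\Gamma_j,\\
\Gamma_j\text{ has a }\Lambda\text{-collar }\Phi_j\text{ of width }r_0\text{ over }I_j,\text{ with }\Lambda^{-1}\le|I_j|\le\Lambda,\\
\operatorname{dist}\big(\Phi_j(x,0),\,\Omega^c\cup\bigcup_{i\ne j}\Gamma_i\big)\ge\Lambda^{-1}\min\{\operatorname{dist}(x,\partial I_j),1\},\\
|a|\le\Lambda\text{ and }|a_Y|\ge\Lambda^{-1}\text{ on }\Gamma,\\
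W:=\|w^\dagger\|_\infty+\|Dw^\dagger\|\le\Lambda.
\end{cases}$$

The distance to the empty set is infinite. The third line allows corners, junctions and contacts with $\partial\Omega$ at end points of the curves, but no cusps. We denote by $V$ the number of curves that are not closed. The *contrast condition*, for some $\theta\in(0,1)$, is

$$(\mathrm C_\theta)\qquad s\,|a_C|\le\theta\,|a|\quad\text{almost everywhere on }\Gamma.$$

By Remark 2.1, for graphs this is (3) with a uniform margin. For $C^1$ curves it holds with suitable collars and some $\theta<1$, because $\sup|a_C|/|a|<1$.

The error estimate is obtained in three steps:

- Bound the error by the variation of the solution away from $\Gamma$.
- Show that a local model problem has a minimizer concentrated near the edge.
- Assemble these minimizers into a competitor for (1).

### 3.2 Estimates at the chroma scale

Let $u^\dagger\in U_D$ satisfy (I) and $(\mathrm C_\theta)$. Let $u$ solve (1), and let $w$ be optimal for $u$ in (4). Put

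$$e=u-u^\dagger,\qquad\omega=w-w^\dagger,\qquad\mu=Du-w,\qquad\mu^\dagger=a\otimes\nu\,\mathcal H^1|_\Gamma,$$

so that

$$De=\mu-\mu^\dagger+\omega.\tag{8}$$

We use a large integer $K$, to be fixed at the end, and the lengths

$$\rho=KH,\qquad\sigma=K^3H.$$

We assume that $\beta\ge\sigma$ and that $\sigma$ is small in terms of $\Lambda,\theta,r_0$. Constants $C$ and those implied by $\lesssim$ depend only on $k,m,n,\Lambda,\theta$, and not on $K$.

Let

$$I_j'=\{x\in I_j\mid\operatorname{dist}(x,\partial I_j)>\sigma\},\qquad N=\bigcup_j\Phi_j\big(I_j'\times(-\rho,\rho)\big).$$

For large $K$, the pieces of $N$ are disjoint, and each has distance at least $7\Lambda\rho$ from $\Omega^c$ and from the other curves. Hence $d=\operatorname{dist}(\cdot,\Gamma)$ is comparable to $|y|$ on $N$. Define

$$X=\int_\Omega\min\{d/\rho,1\}\,d|\mu|+\Psi(\omega).$$

**Proposition 3.1.** *For large $K$,*

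$$\|\omega\|_{L^1(\{d<2\Lambda\rho\})}\lesssim\frac{X+q}{K},\qquad\|\omega\|_{L^1(\Omega)}\lesssim X+\frac q\sigma,\tag{9}$$

$$\frac1\rho\|e\|_{L^1(N\cap\{|y|>\rho/4\})}\lesssim\frac XK+q,\qquad\|e\|_{L^1(N)}\lesssim\rho\,(X+q).\tag{10}$$

*Proof.* Cover $\Omega$, up to a null set, by squares $S\subset\Omega$ of side $\sigma$ with overlap at most four. Since the curves are bi-Lipschitz, $|S\cap\{d<r\}|\lesssim r\sigma$ for $r\le\sigma$. Thus $S$ contains a square $S'$ of side comparable to $\sigma$, made of chroma blocks, on which $d\ge\rho$.

Take $\pi$ from Proposition 2.1. Multiplying the normalized $\pi$ by a cutoff function and using equivalence of norms on polynomials, we find $\phi\in C_c^\infty(S')$ with

$$\|\nabla^j\phi\|_\infty\lesssim\sigma^{-j}\quad(j\le2),\qquad\sigma\|\pi\|_{L^2(S)}\lesssim\int\pi\cdot\phi.$$

All channels of $e$ have means of size at most $q$ on chroma blocks. Subtracting block means from $e$ and from $\operatorname{div}\phi$, we get from (7)

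$$\Big|\int e\cdot\operatorname{div}\phi\Big|\lesssim(H/\sigma)^2|De|(S')+q\sigma.$$

On $S'$ we have $De=\mu+\omega$, and hence $\pi=(\pi-\omega)+De-\mu$. It follows that

$$\sigma\|\omega\|_{L^2(S)}\lesssim\sigma\|\omega-\pi\|_{L^2(S)}+|\mu|(S')+q\sigma+(H/\sigma)^2\sigma\|\omega\|_{L^2(S)}.$$

For large $K$ the last term is absorbed. As $\sigma\le\beta$, we obtain

$$\sigma\|\omega\|_{L^2(S)}\lesssim\psi(S)+|\mu|(S')+q\sigma.$$

By Cauchy–Schwarz, the left side controls both $\|\omega\|_{L^1(S)}$ and $K\|\omega\|_{L^1(S\cap\{d<2\Lambda\rho\})}$. There are $O(\sigma^{-2})$ squares, and $O(\sigma^{-1})$ of them meet $\{d<2\Lambda\rho\}$. Summation gives (9).

The chroma blocks meeting $N\cap\{|y|>\rho/4\}$ lie in $\{\rho/(8\Lambda)<d<2\Lambda\rho\}$, a set of area $O(\rho)$. By (7)–(9), the integral of $|e|$ over them is $\lesssim H(X+q)+q\rho$. This is the first bound in (10). Integrating (5) on each side of $\Gamma$ gives

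$$\|e\|_{L^1(N)}\lesssim\|e\|_{L^1(N\cap\{|y|>\rho/4\})}+\int_N|y|\,d|De|.$$

The last integral is $\lesssim\rho(X+q)$ by (8) and (9). □

### 3.3 The boundary layer at an edge

We now consider two channels and a constant jump. Put $\theta_1=(1+\theta)/2$ and $\kappa=(1-\theta_1)/2$. In one of the collars, let

$$R=\Phi_j\big((x_0,x_1)\times(-\rho',\rho')\big),\qquad\sigma\le x_1-x_0\le5\sigma,\qquad\rho/2\le\rho'\le\rho,$$

with $(x_0-\sigma,x_1+\sigma)\subset I_j'$. Let $\bar a=(b,c)\in\mathbb R^2$ satisfy

$$|b|\ge\Lambda^{-1},\qquad c\ge0,\qquad|\bar a|\le\Lambda,\qquad s\,c\le\theta_1|\bar a|\ \text{ on }(x_0,x_1).\tag{11}$$

#### 3.3.1 Deformations of color space

The following fields trade luminance contrast for chroma contrast. They are constant at both luminance levels of the edge, whatever the chroma is there.

**Proposition 3.2.** *For $\delta\in(0,1)$ and $\iota\in\{1,-1\}$ there is a map $Z_\iota:\mathbb R\times[0,c]\to\mathbb R^2$, with Lipschitz constant bounded in terms of $\delta$ and $\Lambda$, such that:*

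1. *$(Z_\iota(\xi)-Z_\iota(\xi'))\cdot(\xi-\xi')\le0$ for all $\xi,\xi'$.*
2. *The first component of $Z_\iota(\xi)$ is $-\lambda'\xi_1$, with a constant $\lambda'\ge0$.*
3. *$Z_\iota(0,\cdot)=0$, and $Z_\iota(b,\cdot)$ is a constant $v_\iota$ with $|v_\iota-(0,\iota)|\le c/|\bar a|+\Lambda\delta$.*

*Proof.* Put $\lambda=(c+\delta)/b^2$, $t_1=\xi_2+\delta$, $t_{-1}=c-\xi_2+\delta$, and

$$Z_\iota(\xi)=\frac1{1+\lambda^2b^2}\Big(-\lambda\xi_1,\ \iota\min\{\lambda\xi_1^2/t_\iota,\,1\}\Big).$$

The Lipschitz bound follows from $t_\iota\ge\delta$. Where $\lambda\xi_1^2<t_\iota$, the quadratic form $\eta\cdot DZ_\iota\,\eta$ is a positive multiple of $-(\eta_1-\iota\xi_1\eta_2/t_\iota)^2$. Where $\lambda\xi_1^2>t_\iota$, it is a positive multiple of $-\eta_1^2$. The domain is convex, so 1 follows. Property 2 is clear.

Since $\lambda b^2\ge t_\iota$, the value $Z_\iota(b,\cdot)$ is the orthogonal projection of $(0,\iota)$ onto the line spanned by $(-\lambda b,\iota)$. Its distance from $(0,\iota)$ is

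$$\frac{c+\delta}{\sqrt{b^2+(c+\delta)^2}}\le\frac{c+\delta}{|\bar a|}\le\frac c{|\bar a|}+\Lambda\delta.\qquad\square$$

#### 3.3.2 The model problem

We drop the chroma constraints and replace the luminance constraints by a penalty. For a luminance block $Q\subset R$, let $\mathcal K_Q$ consist of those $f\in L^1(Q)$ for which $u_Y^\dagger+f$ obeys the constraints on $Q$. For the other luminance blocks, let $\mathcal K_Q=\{0\}$. Set

$$p_Q(f)=\frac{C_0}h\operatorname{dist}_{L^1(Q)}(f,\mathcal K_Q),\qquad p=\sum_Qp_Q.$$

Each $\mathcal K_Q$ is convex and contains $0$, and its members have means of size at most $q$. Consequently, for functions $0\le t\le1$,

$$\|f\|_{L^1(Q)}\lesssim h|Df|(Q)+h\,p_Q(f)+qh^2,\tag{12}$$

$$p_Q((1-t)f)\le\big(1-\inf_Qt\big)\,p_Q(f)+\frac{C_0}h\,\operatorname{osc}_Qt\ \|f\|_{L^1(Q)}.\tag{13}$$

For $h=0$, let $p$ be the indicator function of $\{0\}$. All luminance error terms below then vanish and are to be omitted.

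For $g=(g_1,g_2)\in\mathrm{BV}(\mathbb R^2,\mathbb R^2)$ vanishing outside $R$, define

$$\mu_g=Dg+\bar a\otimes\nu\,\mathcal H^1|_{\Gamma\cap R},\qquad\mathcal J(g)=\int_{\overline R}\Big(1-\frac{\kappa|y|}\rho\Big)\,d|\mu_g|+p(g_1).$$

The weight makes variation cheaper away from the edge. Even so, there is a minimizer that stays near it.

**Proposition 3.3.** *The functional $\mathcal J$ has a minimizer $g$ with*

$$\|g\|_{L^1}+\int|y|\,d|\mu_g|\lesssim(h+q\rho)\,\sigma.\tag{14}$$

*Proof.* A minimizer exists by BV compactness and lower semicontinuity. In the collar, write $U^\dagger=\bar a\,1_{\{y>0\}}$ and $U=U^\dagger+g$, so that $\mu_g=DU|_{\overline R}$. Truncating $U_2$ to $[0,c]$ does not increase $\mathcal J$, so we may assume $0\le U_2\le c$. From $\mathcal J(g)\le\mathcal J(0)\lesssim\sigma$ and (12),

$$\|Dg\|\lesssim\sigma,\qquad\|g_1\|_{L^1}\lesssim(h+q\rho)\sigma.\tag{15}$$

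Let $T(r)=|Dg|(\{|y|>r\})$, which vanishes for $r\ge\rho$. By (5), the left side of (14) is $\lesssim\int_0^\rho T(r)\,dr$. This integral is $\lesssim\rho\sigma$, so we may assume $q\le q_0$ for a small constant $q_0$ chosen below.

*Step 1: a local bound for the luminance.* For $z_0\in\mathbb R^2$ and $r>h$, put $t(z)=\exp(-|z-z_0|/r)$. We compare $g$ with $(1-t)g$. We have

$$\mu_{(1-t)g}=(1-t)\mu_g+t\,\bar a\otimes\nu\,\mathcal H^1|_{\Gamma\cap R}-g\otimes\nabla t.$$

Moreover, $\int_\Gamma t\,d\mathcal H^1\lesssim r$ and $|g_2|\le\Lambda$. Minimality and (13) therefore give

$$\int t\,d|\mu_g|+\sum_Q\big(\inf_Qt\big)p_Q(g_1)\lesssim r+\frac1r\int t|g_1|.$$

The values of $t$ on a luminance block are comparable, so (12) yields

$$\int t|g_1|\lesssim hr+\frac hr\int t|g_1|+qr^2.$$

If $r/h$ exceeds a sufficiently large constant, we conclude that

$$\int\exp(-|z-z_0|/r)\,|g_1(z)|\,dz\lesssim(h/r+q)\,r^2\qquad\text{for all }z_0.\tag{16}$$

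*Step 2: the level lines that leave the edge.* Let $M\ge2$ be a large constant. Take $r\in(Mh,\rho/M)$ such that $|Dg|(\{|y|=r\})=0$. Apply Proposition 2.2 with $r_2=Mr$ to $g_2$ on

$$O^\pm=\Phi_j\big((x_0-\rho,x_1+\rho)\times\{r<\pm y<2\rho\}\big).$$

This gives $g_2=f_1^\pm+f_2^\pm$ on $O^\pm$, with traces $F^\pm$ supported in $[x_0,x_1]$. On $O^\pm$, the measure $|Dg|-|Df_1^\pm|$ dominates $|Df_2^\pm|$, and it equals $|Dg|$ where $|y|>Mr$. Let $\Delta$ be the sum of the masses of these two measures, and put $G=F^--F^+$. By (6),

$$T(Mr)\le\Delta,\qquad\|G\|_{L^1}\le\Delta,\qquad r\,\mathrm{TV}(F^\pm)\lesssim\Delta/M.\tag{17}$$

*Step 3: a variation that removes them.* Let $\chi(t)=\max\{1-|t|/r,0\}$, let $G_\iota=\max\{\iota G,0\}$, and define

$$\gamma_\iota(x,y)=\frac1r\int\chi(x-x')\,\chi(y)\,G_\iota(x')\,dx'.$$

Each bump $\chi(x-x')\chi(y)$ has Lipschitz constant $O(1/r)$ and is supported in a ball of radius $O(r)$. Applying (16) to each bump gives

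$$\int|\nabla\gamma_\iota|\,|g_1|+\frac1h\sum_Q\operatorname{osc}_Q\gamma_\iota\ \|g_1\|_{L^1(Q)}\lesssim(h/r+q)\,\Delta.\tag{18}$$

For small $\varepsilon>0$, set

$$g^\varepsilon=\begin{cases}(1-\varepsilon)g+\varepsilon\,(0,f_1^\pm)&\text{on }O^\pm,\\[2pt] g-\varepsilon\,(0,F^\pm(x))+\varepsilon\sum_\iota\gamma_\iota\big(Z_\iota(U)-Z_\iota(U^\dagger)\big)&\text{where }0<\pm y<r,\end{cases}$$

and $g^\varepsilon=0$ elsewhere. This function vanishes outside $R$. We estimate the contributions to $\mathcal J(g^\varepsilon)-\mathcal J(g)$, using that the weight lies in $[1-\kappa,1]$.

On $O^\pm$ we have $|Dg^\varepsilon|\le|Dg|-\varepsilon(|Dg|-|Df_1^\pm|)$. These two sets contribute at most $-\varepsilon(1-\kappa)\Delta$. On the lines $|y|=r$, the function $g^\varepsilon$ has a jump of size $\varepsilon|g_1|$.

On $\overline R\cap\{|y|<r\}$, the product rule and $Z_\iota(U^\dagger)=v_\iota1_{\{y>0\}}$ give

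$$\begin{aligned}\mu_{g^\varepsilon}={}&\Big[DU+\varepsilon\sum_\iota\gamma_\iota\,D(Z_\iota(U))\Big]+\varepsilon\sum_\iota\big(Z_\iota(U)-Z_\iota(U^\dagger)\big)\otimes\nabla\gamma_\iota\\&-\varepsilon\sum_\pm(0,DF^\pm)|_{\{\pm y>0\}}+\varepsilon\Big((0,G)-\sum_\iota\gamma_\iota v_\iota\Big)\otimes\nu\,\mathcal H^1|_\Gamma.\end{aligned}\tag{19}$$

We treat the four terms in turn.

- The variation of the bracket is at most $(1+O(\varepsilon^2))|DU|$. Indeed, for constants $c_\iota\in[0,\sup\gamma_\iota]$, the map $\mathrm{id}+\varepsilon\sum c_\iota Z_\iota$ is $(1+O(\varepsilon^2))$-Lipschitz by property 1. This proves the bound with $c_\iota$ in place of $\gamma_\iota$. The resulting inequality between densities holds $|DU|$-almost everywhere for all rational $c_\iota$ at once, and therefore also for $c_\iota=\gamma_\iota(z)$.

- By property 3, $Z_\iota(U^\dagger)=Z_\iota(U_1^\dagger,U_2)$, so $|Z_\iota(U)-Z_\iota(U^\dagger)|\le C_\delta|g_1|$. By (18), the second term has mass at most $\varepsilon C_\delta(h/r+q)\Delta$.

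- By (17), the third term has mass at most $\varepsilon C\Delta/M$.

- On $\Gamma$, write
$$(0,G)-\sum_\iota\gamma_\iota v_\iota=(0,\,G-\gamma_1+\gamma_{-1})+\sum_\iota\gamma_\iota\big((0,\iota)-v_\iota\big).$$
There, $\int|G-\gamma_1+\gamma_{-1}|\,dx\le r\,\mathrm{TV}(G)$ and $\int(\gamma_1+\gamma_{-1})\,dx\le\|G\|_{L^1}$. Since $d\mathcal H^1=s\,dx$, property 3, (11) and (17) bound the mass of the last term by $\varepsilon(\theta_1+C\delta+C/M)\Delta$.

It remains to estimate the penalty. By property 2, $g_1^\varepsilon=(1-t)g_1$ with $t=\varepsilon\big(1_{\{|y|>r\}}+\lambda'\sum_\iota\gamma_\iota\big)$. By (13) and (18), the increase of $p$ and the jumps on $|y|=r$ together cost at most $\varepsilon C_\delta(h/r+q)\Delta+\varepsilon CE(r)$, where

$$E(r)=\sum_\pm\int|g_1(x,\pm r)|\,dx+\frac1h\int_{\{||y|-r|<2\Lambda h\}}|g_1|.$$

*Step 4: conclusion.* We have $\mathcal J(g^\varepsilon)\ge\mathcal J(g)$. Dividing by $\varepsilon$, letting $\varepsilon\to0$, and using $1-\kappa-\theta_1=\kappa$ and $h/r\le1/M$, we find

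$$\big(\kappa-C\delta-C_\delta(M^{-1}+q_0)\big)\Delta\le CE(r).$$

Choose first $\delta$, and then $M$ and $q_0$, so that the factor on the left is at least $\kappa/2$. Then $T(Mr)\lesssim E(r)$ for almost every $r\in(Mh,\rho/M)$. By Fubini's theorem, $\int E(r)\,dr\lesssim\|g_1\|_{L^1}$. With (15),

$$\int_0^\rho T(r)\,dr\le M^2h\,\|Dg\|+CM\|g_1\|_{L^1}\lesssim(h+q\rho)\sigma.\qquad\square$$

### 3.4 The error estimate

**Theorem 3.1.** *Let $k\ge2$. There are constants $B$ and $C$, depending only on $k,m,n,\Lambda,\theta$, and a constant $H_0>0$, depending also on $r_0$, with the following property. Let $H\le H_0$ and $\beta\ge BH$, let the file have accuracy $q$, and let $u^\dagger\in U_D$ satisfy* (I) *and $(\mathrm C_\theta)$. Then every solution $u$ of* (1) *satisfies*

$$\|u-u^\dagger\|_{L^1(\Omega)}\le C\,\big(h+q+VH^2+W\beta H\big).\tag{20}$$

*In particular,* (2) *holds whenever $\beta/H\ge B$ is fixed.*

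*Proof. Step 1: cutting the collars.* In each $I_j'$, fix windows of length $\sigma$, separated from each other and from the ends of $I_j'$ by gaps of length between $\sigma$ and $3\sigma$. A choice of one point in each window and of $\rho'\in(\rho/2,\rho)$ determines $O(1/\sigma)$ disjoint rectangles $R$ as in Section 3.3, one between each two consecutive points. They cover $\Gamma$ up to length $O(V\sigma)$. Put

$$\operatorname{cut}(R)=\int_{\partial R}|e|\,d\mathcal H^1+\frac{C_0}h\int_{R\cap\{\operatorname{dist}(\cdot,\partial R)<2h\}}|e_Y|.$$

Averaging over the points and over $\rho'$, and using (10), we find a choice with

$$\sum_R\operatorname{cut}(R)\lesssim\frac1\rho\|e\|_{L^1(N\cap\{|y|>\rho/4\})}+\frac1\sigma\|e\|_{L^1(N)}\lesssim\frac XK+q.\tag{21}$$

*Step 2: comparison in one rectangle.* On each side of $\Gamma$ in $N$, the image $u^\dagger$ is $\Lambda W$-Lipschitz in $(x,y)$. Hence, if $a_R$ is the value of $a$ at a point of $\Gamma\cap R$, then $|a-a_R|\lesssim W\sigma$ on $\Gamma\cap R$.

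Choose a unit vector $v\in\mathbb R^{m-1}$ with $(a_R)_C=|(a_R)_C|\,v$, and let $\Pi_R\xi=(\xi_Y,\xi_C\cdot v)$. Then $\Pi_R$ has norm one, $\Pi_R^T$ is an isometry, and $\bar a=\Pi_Ra_R$ satisfies $\Pi_R^T\bar a=a_R$. For small $\sigma$, condition (11) follows from (I) and $(\mathrm C_\theta)$.

Let $g_R$ be the minimizer from Proposition 3.3, and let $p_R$ be the penalty belonging to $R$. We compare $g_R$ with $1_R\Pi_Re$. Since $u\in U_D$, we have $e_Y\in\mathcal K_Q$ for all luminance blocks $Q\subset R$. Thus (8) and (14) give

$$\|\mu_{g_R}\|+p_R(g_{R,1})\le\int_R\Big(1-\frac{\kappa|y|}\rho\Big)d|\mu|+\|\omega\|_{L^1(R)}+\operatorname{cut}(R)+C\sigma\Big(W\sigma+\frac h\rho+q\Big).\tag{22}$$

*Step 3: a global competitor.* Let $\zeta=\sum_R\Pi_R^Tg_R$. Then

$$\|\mu^\dagger+D\zeta\|\le\sum_R\|\mu_{g_R}\|+C(W+V)\sigma,\qquad\|\zeta\|_{L^1}\lesssim h+q\rho.$$

We correct $u^\dagger+\zeta$ to an element $\tilde u\in U_D$. On each chroma block, subtract $P_Q\zeta_C$ from the chroma. By (7), these corrections have total variation $\lesssim(h+q\rho)/H$.

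On each luminance block, subtract $P_Q(\zeta_Y-f_Q)$ from the luminance. Here $f_Q$ is an almost nearest point to $\zeta_Y$ in $\mathcal K_Q$ if $Q$ lies in a rectangle, and $f_Q=0$ otherwise. By (7), these corrections have total variation at most $\sum_Rp_R(g_{R,1})$, up to an arbitrarily small error.

Minimality of $u$ and (4) give

$$\|\mu\|+\Psi(w)\le\|D\tilde u-w^\dagger\|+\Psi(w^\dagger).$$

Let $\tau=|y|/\rho$ in the rectangles and $\tau=1$ elsewhere, and put $X'=\int\tau\,d|\mu|+\Psi(\omega)$. Then $X\lesssim X'<\infty$. We insert (22), (21) and (9), and use $\Psi(\omega)\le\Psi(w)+\Psi(w^\dagger)$, $\Psi(w^\dagger)\le W\beta$ and $\sigma\le\beta$. The result is

$$\kappa X'\lesssim\frac{X'}K+W\beta+V\sigma+\frac{h+q\rho}H.$$

Now fix $K$ so large that the first term on the right is absorbed, and set $B=K^3$. From here on, constants may depend on $K$. We obtain

$$X'\lesssim W\beta+VH+h/H+q.\tag{23}$$

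*Step 4: the $L^1$ error.* By (10), $\|e\|_{L^1(N)}\lesssim H(X'+q)$. The set $\{\tau<1/2\}$ has distance at least $\rho/(2\Lambda)>2H$ from the complement of $N$. Hence $\tau\ge1/2$ on every chroma block not contained in $N$, and such blocks meet $\Gamma$ only outside the rectangles. By (7)–(9), the integral of $|e|$ over these blocks is

$$\lesssim H\big(X'+VH+\|\omega\|_{L^1(\Omega)}\big)+q\lesssim HX'+VH^2+q.$$

Together with (23), this proves (20). □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose that $u^\dagger$ is piecewise constant and that all its edges are closed curves. Then $\|u-u^\dagger\|_{L^1}\le C(h+q)$, independently of $H\le H_0$. In particular, if $h=q=0$, then $u^\dagger$ is the unique solution of* (1)*. The same holds for the total variation in place of TGV.*

*Proof.* Here $V=W=0$. For the total variation, repeat the argument with $w=\omega=0$ and $\Psi=0$. □

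## 4 Optimality of the estimate

### 4.1 Lower bounds for other decoders

A *decoder* is any map from files to $L^1(\Omega,\mathbb R^m)$. Its *worst-case error* is the supremum of its $L^1$ error over all images satisfying (I) and $(\mathrm C_\theta)$ and all consistent files of accuracy $q$. These include the *exact* files, in which every interval is a point.

**Proposition 4.1.** *Let $\Lambda\ge4$ and $H\le1/8$. There is $c_*=c_*(n,\theta)>0$ such that:*

1. *Every decoder has worst-case error at least $c_*(h+H^2+q)$.*
2. *If the chroma output depends only on the chroma data, or if the decoder is linear on exact files, its worst-case error is at least $c_*H$.*

*Proof.* If two admissible images share a file, the error for one of them is at least half their distance. Two constant images whose chroma differs by $q$ give the term $q$.

Next, take a nonzero $\phi\in C_c^\infty((0,1)^2)$ orthogonal to the first $n\times n$ cosines, and extend it periodically. A small fixed multiple of $H^2\phi(\cdot/H)$ in one chroma channel is admissible and has the same exact file as $0$. This gives the term $H^2$.

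For the remaining bounds we use the Borsuk–Ulam theorem, as is customary for nonlinear widths [11]. Let $\ell\in\{h,H\}$ be positive, and let $y_0$ be the height of a midline of a row of $\ell$-blocks closest to $1/2$. Fix $a$ with $a_Y=1$ and $|a_C|=\theta/2$. The image

$$u_\varphi=a\,1_{\{z_2>y_0+\varphi(z_1)\}}$$

is admissible if $|\varphi'|\le1$ and $|\varphi|\le\ell/4$.

Choose nonzero $\phi_0,\dots,\phi_{2n^2}\in C_c^\infty(0,1)$ with disjoint supports, $|\phi_j|\le1/4$ and $|\phi_j'|\le1$. On $(i\ell,(i+1)\ell)$, consider

$$\varphi_\xi=\ell\sum_j\xi_j\,\phi_j(\cdot/\ell-i),\qquad\xi\in\mathbb S^{2n^2}.$$

Let $Q$ be the $\ell$-block containing this piece of the edge. Integrate $1_{\{z_2>y_0+\varphi_\xi\}}$ over $Q$ against the cosines of $Q$ and those of the chroma block containing $Q$. This defines a continuous map $\mathbb S^{2n^2}\to\mathbb R^{2n^2}$, which takes equal values at some pair $\pm\xi$. Doing this for every $i$ produces $\varphi$ with $\|\varphi\|_{L^1}\ge c(n)\,\ell$.

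For $\ell=h$, the images $u_\varphi$ and $u_{-\varphi}$ have the same exact file, which completes the proof of 1. For $\ell=H$, they have the same chroma data, which proves the first case of 2.

The images $u^0_{\pm\varphi}$ obtained by deleting the chroma are admissible as well. For $\ell=H$, the two differences $u_{\pm\varphi}-u^0_{\pm\varphi}$ have the same exact file and are at distance of order $H$. A linear decoder therefore has error at least of order $H$ on one of these four images. □

In particular, applying TGV to each channel separately cannot give (2).

### 4.2 Color bleeding

We finally show that the bound $1$ on $\theta$ in the contrast condition cannot be raised.

**Theorem 4.1.** *Let $a\in\mathbb R^m$ and $L>0$ satisfy $L|a_C|>|a_Y|>0$. There is $c_*>0$ such that, for every small $H$, there is a function $\varphi$ with $|\varphi'|=L$ almost everywhere and the following property. For the exact file of $u^\dagger=a\,1_{\{z_2>1/2+\varphi(z_1)\}}$, every admissible $h\ge0$ and every $\beta\ge H$, all solutions of* (1) *satisfy*

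$$\|u-u^\dagger\|_{L^1}\ge c_*H.$$

These images satisfy (I) with a constant independent of $H$.

*Proof.* Put $s=\sqrt{1+L^2}$, so that $s|a_C|>|a|$. The function

$$t\mapsto s\,|(a_Y,(1-t)a_C)|+t|a_C|$$

has derivative $|a_C|(1-s|a_C|/|a|)<0$ at zero. Fix $t\in(0,1)$ at which its value is $s|a|-3\eta$ with $\eta>0$.

Let $\varphi(x)=L\operatorname{dist}(x,\ell\mathbb Z)$, where $\ell=H/M$ with a large integer $M$. Put $f=1_{\{z_2>1/2\}}-1_{\{z_2>1/2+\varphi\}}$ and

$$\tilde u=u^\dagger+t\,(0,a_C)\Big(f-\sum_Q1_QP_Qf\Big),$$

with the sum taken over the chroma blocks. This moves part of the chroma jump to a straight line, and $\tilde u\in U_D$. Since $\|f\|_{L^1}\le L\ell$, (7) gives, for a sufficiently large fixed $M$,

$$\mathrm{TGV}^k_\alpha(u)\le\|D\tilde u\|\le s|a|-3\eta+C_0|a_C|L/M\le s|a|-2\eta.\tag{24}$$

For a lower bound, choose $\phi\in C_c^\infty(-1,1)$ with $\phi^{(k-1)}(0)=\|\phi^{(k-1)}\|_\infty=1$. Then $\|\phi^{(l)}\|_\infty\le1$ for all $l<k$. Near each segment of the edge, use Cartesian coordinates $x$ along the segment and $y$ along its upward normal $\nu$, and put

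$$\xi=-\frac a{|a|}\,\chi(x/\ell)\,(\varepsilon\ell)^{k-1}\phi\Big(\frac y{\varepsilon\ell}\Big)\,\nu^{\otimes k}.$$

Here $0\le\chi\le1$ is a fixed smooth cutoff, supported inside the rescaled segment, whose mean over it is at least $1-\eta/(s|a|)$. We fix $\varepsilon\in(0,1)$, independently of $H$, so small that the supports are disjoint, lie in $\Omega$, and each meet the edge only in their own segment.

Let $\xi$ now denote the sum of these fields. Since $\operatorname{div}(g\,\nu^{\otimes j})=\partial_yg\;\nu^{\otimes(j-1)}$, we have

$$\|\operatorname{div}^l\xi\|_\infty\le(\varepsilon\ell)^{k-1-l}\le\beta^{k-1-l}\quad(l<k),\qquad\|\operatorname{div}^k\xi\|_\infty\le C'/H,$$

with $C'$ independent of $H$. Moreover,

$$\int u^\dagger\cdot\operatorname{div}^k\xi=-\int\operatorname{div}^{k-1}\xi\cdot dDu^\dagger\ge s|a|-\eta.$$

Hence $\mathrm{TGV}^k_\alpha(u)\ge s|a|-\eta-C'\|u-u^\dagger\|_{L^1}/H$. Comparison with (24) gives $\|u-u^\dagger\|_{L^1}\ge\eta H/C'$. □

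## 5 Conclusion

For images satisfying (I) and $(\mathrm C_\theta)$, and with suitably scaled weights, the channel coupling in TGV restores chroma edges at the resolution of the luminance. The chroma block size enters the error only at second order, and the resulting rate is optimal. Beyond the contrast threshold, the worst-case error is at least of first order in the chroma block size.

The estimates are asymptotic. They are most informative for large ratios $H/h$, as in guided zooming, and they do not quantify the gain at the usual JPEG ratio of two. The case of equality in (3) and the overlapping wavelet bases of JPEG 2000 are not treated here.

## A Proof of Proposition 2.2

First let $f=1_E$, where $E$ has finite perimeter in $O$, has smooth boundary in $O$, and stays away from the top and lateral sides of $O$. Then $\partial E\cap O$ is a countable disjoint union of smooth curves $\gamma$. Each is closed or, having finite length, ends at both extremities on the bottom side $\{y=r\}$.

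Close each curve along the bottom side if necessary. It then encloses a region $A_\gamma$, which in the coordinates $(x,y)$ lies in the convex hull of $\overline\gamma$. With suitable signs,

$$1_E=\sum_\gamma\pm1_{A_\gamma}.$$

Indeed, the series converges in $\mathrm{BV}(O)$ by (5), both sides have the same derivative, and both vanish near the top.

Let $f_1$ be the sum over the curves contained in $\{y\le r_2\}$, and let $f_2$ be the rest. Then $f_1=0$ on $\{y>r_2\}$, and $|Df|=|Df_1|+|Df_2|$. The bottom trace of $1_{A_\gamma}$ is zero for a closed curve and is otherwise the indicator function of an interval. A curve that ends on the bottom side and rises above $r_2$ has length at least $2(r_2-r)/\Lambda$. This gives the second inequality in (6).

For general $f$, use strict approximation by smooth functions, Sard's theorem and the coarea formula. These yield finite sums $f^j=\sum_ic_{ij}1_{E_{ij}}$ with sets as above, such that

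$$f^j\to f\ \text{ in }L^1,\qquad\sum_i|c_{ij}|\operatorname{Per}(E_{ij};O)\to|Df|(O).$$

The sets can be taken inside coordinate rectangles shrinking to $\Phi(J_0\times(r,r_1])$. Splitting each summand gives $f^j=f_1^j+f_2^j$. Let $L_1^j$ and $L_2^j$ be the total lengths of the curves in the two classes, weighted by $|c_{ij}|$. Then

$$|Df_l^j|(O)\le L_l^j,\qquad L_1^j+L_2^j\to|Df|(O),\qquad\mathrm{TV}\big(f_2^j(\cdot,r)\big)\le\frac{\Lambda L_2^j}{r_2-r}.$$

Along a subsequence, $f_l^j\to f_l$ in $L^1$ for $l=1,2$, and the limits vanish where required. Lower semicontinuity and the triangle inequality force $|Df|=|Df_1|+|Df_2|$. They also force both $L_l^j$ and $|Df_l^j|(O)$ to converge to $|Df_l|(O)$.

In particular, no mass of $|Df_2^j|$ concentrates at the bottom side, so (5) shows that the traces converge in $L^1$. The second inequality in (6) therefore passes to the limit. The first follows from (5), since $f_2$ vanishes near the top. □
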